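\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}

\title{Superlinear Communication Bounds for\\
Distributed Online Learning of High-Dimensional Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protocol for $k$ online learners is consistent if its total loss is within a constant factor of the serial loss bound $L$, and adaptive if its communication is $\bigO(kL)$. The adaptive bound for dynamic averaging treats a model as an object of constant size. We charge for this size in linear classification over $T$ rounds, where $L$ is the perceptron bound, a word has $\log(kT)$ bits, and messages may be sent between any two inputs. Suppose that $k$ and $L$ are large, $T\ge kL^2$, and the dimension $n$ is at least a large constant times $L\log(kT)$. We show that every consistent protocol then sends $\Omega(kL\log^2\min\{k,L\})$ words. Hence none is adaptive with a constant independent of the dimension. With shared randomness, $\bigO(kL\log^2L)$ words suffice in expectation for inputs fixed in advance, so the lower bound is tight for $k\ge L^{\Omega(1)}$. For deterministic protocols in the same range of parameters, $\Theta(kLn)$ bits are necessary and sufficient.
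\end{abstract}

\section{Introduction}
When $k$ learners serve predictions on separate data streams, each of them can avoid the errors of the others only by hearing about them. \citet{kamp14} proposed to measure the communication spent on this against the loss bound $L$ of a serial learner that sees all streams. They ask for loss $\bigO(L)$ and communication $\bigO(kL)$, and they show that dynamic averaging transmits $\bigO(k)$ models per unit of its loss. The size of a model is absorbed into the constant. For large-margin classifiers this matters, because $L$ does not depend on the dimension $n$ while a model consists of $n$ numbers. It is thus natural to ask whether a constant number of machine words per learner and unit of loss is enough.

We show that it is not. In high dimension, over a sufficiently long horizon, and with at least $L^{\Omega(1)}$ learners, the optimal number of words per learner and unit of loss is $\Theta(\log^2L)$. The lower bound (Theorem~\ref{thm:lower}) is our main result. It holds for arbitrary predictors and arbitrary interactive randomized protocols, and its hard inputs are drawn by all learners from one time-variant distribution. A multi-scale variant of the perceptron attains the bound, using shared randomness, on inputs that are fixed in advance (Theorem~\ref{thm:upper}). Randomness is essential for this. In the same range of parameters, a deterministic protocol needs $\Theta(n)$ bits per learner and unit of loss (Theorem~\ref{thm:det}). So for deterministic protocols a bound of $\bigO(kL)$ models is optimal up to the precision of their entries.

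\section{Loss and Communication Bounds for Classification Protocols}
An \defemph{input} is a pair $(x,y)$ with $x\in\R^n$, $\|x\|\le1$ and $y\in\{-1,1\}$. In each of $T$ rounds the learners $l=1,\dots,k$ receive one input each, in this order, so there are $N=kT\ge2$ inputs. A learner sees $x$, predicts a label without consulting other nodes, and then sees $y$. The \defemph{hardness} of an input sequence is
\[
\min_{u\in\R^n}\Big(\|u\|^2+\sum_{(x,y)}\max\{0,1-y\ip ux\}\Big)\enspace .
\]
On sequences of hardness at most $L$ the serial perceptron makes at most $2L$ mistakes. A sequence is \defemph{$L$-separable} if some $u$ with $\|u\|^2\le L$ satisfies $y\ip ux\ge1$ for all of its inputs. Such a sequence has hardness at most $L$.

After each input, the learners and a coordinator may exchange point-to-point messages, as in the site prediction model of \citet{kanade12}. Without messages inside a round, not even centralization retains the serial bound: giving all learners the same new basis vector with the same random label, for $L$ rounds, forces $kL/2$ expected mistakes. A message is a non-empty sequence of \defemph{words} of $b=\lceil\log_2N\rceil$ bits. Randomized protocols may use shared randomness, and their input sequence is fixed in advance. Computation is free.

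\begin{df}[after \citealp{kamp14}]
A protocol is \defemph{consistent} if, for $L\ge2$, its expected number of mistakes is $\bigO(L)$ on every sequence of hardness at most $L$. It is \defemph{strictly adaptive} if it sends $\bigO(kL)$ words in expectation on every such sequence. Both constants must be independent of $k$, $L$, $T$ and $n$.
\end{df}

The independence of $n$ is our addition, so our results do not contradict the communication bound of \citet{kamp14}.

The timing of a message also carries information, and the lower bounds account for it. The \defemph{record} of a learner lists the words it has received, in order. Each word is marked with its sender, the index of the latest input, and a flag for the end of a message. A learner's prediction is a function of its own inputs, its record and the random bits. The number of records with at most $B$ words is at most
\begin{equation}\label{eq:records}
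(2^{3b+1}+1)^B\le e^{4bB}\enspace .
\end{equation}

Earlier work on the communication cost of linear classification mostly concerns one final model. \citet{balcan12} distribute mistake-bounded learners by exchanging examples or hypotheses. \citet{acharya19} use random projections to make communication nearly independent of the dimension. For separable data, projecting to $\bigO(L\log N)$ dimensions and broadcasting every perceptron update costs $kL^2$ words, up to logarithmic factors. In the online setting, \citet{kamp16} extend dynamic averaging to kernels, where the cost of a synchronization grows with the number of support vectors. Regret under compressed gradients is studied by \citet{hoeven22} and \citet{yang26}. A single separator of squared norm $L$ can be conveyed in $\bigO(L)$ words, accurately enough for $N$ fixed inputs, by an inner product sketch \citep{kremer99}. A superlinear lower bound must therefore use that predictions are due at all times. We know of no earlier lower bound of this kind.

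We use the following standard facts \citep[Sections 2.7 and 2.8]{vershynin18}. Let $X$ and $Y$ be centered, possibly dependent, and sub-Gaussian with variance proxies $\sigma^2$ and $1$. Then $Z=XY-\E XY$ satisfies, for an absolute integer constant $\kappa\ge1$,
\begin{equation}\label{eq:subexp}
\E e^{\lambda Z}\le e^{\kappa^2\sigma^2\lambda^2}\qquad\text{for }|\lambda|\le1/(\kappa\sigma)\enspace .
\end{equation}
By Bernstein's inequality, for $\sigma\ge1$ the mean of $d$ independent copies of $Z$ exceeds $1/4$ in absolute value with probability at most $2e^{-\Omega(d/\sigma^2)}$.

\section{A Superlinear Lower Bound for Consistent Protocols}
The hard inputs consist of frequent negative examples that are pure noise and rare positive examples that are weakly correlated with a growing list of hidden vectors. To recognize a positive example at first sight, a learner needs $\Omega(\log N)$ bits of information about it. We choose the correlations so that one received bit yields only $\bigO(1/\log^2m)$ such bits in total over $m$ successive distributions.

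Two known tools enter. The first is that triangular truncation increases the norm of the Hilbert matrix by a logarithmic factor \citep{kwapien70}. The same phenomenon underlies the factorization lower bounds for private continual counting \citep{henzinger23}, and related factorization bounds have been proved for streaming sketches \citep{bulanek26}. The second is the contraction of relative entropy under Gaussian noise. Contraction of this kind was used for the communication complexity of estimating correlations by \citet{hadar19}. Let $\gamma$ be the standard Gaussian law in any dimension, let $X$ be any random vector, and let $\xi\sim\gamma$ be independent of $X$. For $0<\rho<1$,
\begin{equation}\label{eq:ou}
\KL\big(\rho X+\sqrt{1-\rho^2}\,\xi\,\big\|\,\gamma\big)\le\rho^2\,\KL(X\,\|\,\gamma)\enspace .
\end{equation}
This is the entropy decay of the Ornstein--Uhlenbeck semigroup, which follows from the logarithmic Sobolev inequality of \citet{gross75}; see \citet[Chapter 5]{bakry14}. Information is measured in nats.

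\begin{lm}\label{lm:info}
Let $G$ be a matrix with independent rows $g_j\sim\mathcal N(0,I_d)$, and let $S$ be any random variable. Let $H=(a_{ij})$ have $m$ rows $a_i$ and operator norm at most $\rho\in(0,1)$. Put
$\zeta_i=\sum_ja_{ij}g_j+\sqrt{1-\|a_i\|^2}\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $(G,S)$. Then
\[
\sum_{i=1}^mI(\zeta_i;S)\le\rho^2I(G;S)\enspace .
\]
\end{lm}
\begin{proof}
Let $\Xi,\Xi'$ be fresh standard Gaussian $m\times d$ matrices, and put
\[
X=\rho^{-1}HG+(I_m-\rho^{-2}HH^\top)^{1/2}\,\Xi\enspace,\qquad Z=\rho X+\sqrt{1-\rho^2}\,\Xi'\enspace .
\]
Both are standard Gaussian matrices. The matrix $Z-HG$ is independent of $(G,S)$ and has independent Gaussian columns with covariance $I_m-HH^\top$. Hence, for the $i$-th row $Z_i$, the pair $(Z_i,S)$ has the law of $(\zeta_i,S)$. The rows of $Z$ are independent, so $\sum_iI(Z_i;S)\le I(Z;S)$. Applying \eqref{eq:ou} conditionally on $S$ and averaging gives $I(Z;S)\le\rho^2I(X;S)$. Finally, $I(X;S)\le I(G;S)$ by data processing.
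\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $\alpha\ge1$, $\min\{L,k/\alpha\}\ge c$, $T\ge kL^2$ and $n\ge cL\log N$. Suppose that on every $L$-separable sequence a protocol makes at most $\alpha L$ mistakes and sends at most $C$ words, both in expectation. Then
\[
C\ \ge\ \frac1c\,kL\log^2\min\{L,k/\alpha\}\enspace .
\]
\end{thm}
\begin{proof}
\emph{The inputs.} Put
\[
d=n-1,\quad m=\big\lfloor10^{-6}\min\{L,k/\alpha\}\big\rfloor,\quad J=\Big\lfloor\frac L{400m}\Big\rfloor,\quad P=Jm,\quad K=m\lfloor T/P\rfloor\enspace .
\]
For large $c$ we have $m\ge100$. Moreover $L/800\le P\le L/400$ and $K\ge T/L\ge\sqrt N$. Divide the first $JK$ rounds into $J$ \defemph{epochs} of $K$ rounds, and each epoch into $m$ \defemph{phases} of equal length. Define $H=(a_{ij})$ by
\[
a_{ij}=\frac1{(i-j+\frac12)\ln m}\qquad(1\le i\le m,\ -m<j\le m)\enspace .
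\]
The rows of the doubly infinite matrix with entries $1/(i-j+\frac12)$ have squared norm $\pi^2$. They are orthogonal, since the inner product of two of them telescopes after a partial fraction decomposition. Also $\sum_{r=0}^{m-1}1/(r+\frac12)\ge\ln m$. Therefore
\begin{equation}\label{eq:hilbert}
\|H\|\le\rho:=\frac\pi{\ln m}<1\qquad\text{and}\qquad\sum_{j\le i}a_{ij}\ge1\quad\text{for all }i\enspace .
\end{equation}

Each epoch has its own independent hidden vectors $g_j\sim\gamma=\mathcal N(0,I_d)$, $-m<j\le m$. Given these, all inputs are independent and of the form $x=(\zeta/(2\sqrt d),\,1/2)$. In phase $i$, with probability $p=1/(2K)$, an input has label $+1$ and $\zeta$ is drawn from
\[
\mu_i=\mathcal N\Big(\sum_{j\le i}a_{ij}g_j,\ \Big(1-\sum_{j\le i}a_{ij}^2\Big)I_d\Big)\enspace .
\]
Otherwise it has label $-1$ and $\zeta\sim\gamma$. All inputs after the last epoch are of this second kind. Should $\|x\|>1$ occur, the protocol is given $x/\|x\|$.

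\emph{Separability.} Let $W$ be the sum of all $2P$ hidden vectors. Given the label of an input, the $d$ coordinate pairs of $(W,\zeta)$ are independent and centered Gaussian with variances $2P$ and $1$. Their covariance is $0$ for a negative label, and at least $1$ for a positive label by \eqref{eq:hilbert}. Let $\mathcal G$ be the event that $\|W\|^2\le6Pd$ and that, for every input, $\|\zeta\|^2\le3d$ and $\ip W\zeta/d$ is within $1/4$ of this covariance. Bernstein's inequality gives $\Pr(\mathcal G^c)\le6Ne^{-\Omega(d/P)}\le N^{-2}$ for large $c$. On $\mathcal G$ all inputs have $\|x\|\le1$, and $u=(8W/\sqrt d,-4)$ satisfies
\[
y\ip ux=y\big(4\ip W\zeta/d-2\big)\ge1\enspace,\qquad\|u\|^2\le384P+16\le L\enspace .
\]
So on $\mathcal G$ the sequence is $L$-separable.

\emph{One learner in one epoch.} The expected total number of mistakes is at most $\alpha L+1/N\le2\alpha L$. The expected number of words sent on $\mathcal G$ is at most $C$. By Markov's inequality there are a learner and an epoch such that the number $M$ of its mistakes and the number $C'$ of words it receives in that epoch satisfy
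\begin{equation}\label{eq:pair}
\E M\le\frac{6\alpha L}{kJ}\le\frac{4800\,\alpha m}k\le\frac1{32}\enspace,\qquad\E[C'\mathbf 1_{\mathcal G}]\le\frac{3C}{kJ}\enspace .
\end{equation}
Fix this learner and this epoch, and let $G$ be the matrix of the epoch's hidden vectors. Let $Q$ be the law of the whole process, conditioned on the learner receiving no positive input in the epoch. This event has probability at least $1-Kp=1/2$ and is independent of $G$.

For a round $t$ of the epoch, let $i(t)$ be its phase. Let $A_t$ be the set of vectors $\zeta$ on which the learner would predict $+1$ in round $t$. With probability at least $1/2$ the learner has had no positive input in the epoch before round $t$. Conditioned on this, $(A_t,G)$ has the same law as under $Q$, because it is independent of the learner's labels from round $t$ on. Hence
\[
\E M\ge\frac12\sum_t\Big(p\,\E_Q\big[1-\mu_{i(t)}(A_t)\big]+(1-p)\,\E_Q\gamma(A_t)\Big)\enspace .
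\]
By \eqref{eq:pair}, the average over $t$ of $\E_Q\mu_{i(t)}(A_t)$ is at least $7/8$, and that of $\E_Q\gamma(A_t)$ is at most $1/(8K)$.

Let $B=\lfloor60C/(kJ)\rfloor$. Again by \eqref{eq:pair}, $Q(C'>B)\le1/10+2N^{-2}\le1/8$. Put $A_t'=A_t$ if the learner has received at most $B$ words in the epoch before its input of round $t$, and $A_t'=\emptyset$ otherwise. Then
\begin{equation}\label{eq:test}
\beta_1:=\frac1K\sum_t\E_Q\mu_{i(t)}(A_t')\ge\frac34\enspace,\qquad\beta_0:=\frac1K\sum_t\E_Q\gamma(A_t')\le\frac1{8K}\enspace .
\end{equation}

\emph{The information received.} From now on we work under $Q$. Let $V$ consist of all random bits of the protocol, all inputs before the epoch, and the learner's own inputs during the epoch. Then $V$ is independent of $G$. Let $\Pi$ be the learner's record for the epoch, cut off after $B+1$ words, and put $S=(V,\Pi)$. Every $A_t'$ is a function of $S$, and \eqref{eq:records} gives
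\begin{equation}\label{eq:budget}
I(G;S)=I(G;\Pi\mid V)\le4b(B+1)\enspace .
\end{equation}

\emph{The information needed.} Define $\zeta_i$ as in Lemma~\ref{lm:info}, using the entire $i$-th row of $H$, including the entries with $j>i$. Let $t$ be a round of phase $i$. No input up to round $t$ involves the vectors $(g_j)_{j>i}$, so these are independent of $(A_t',(g_j)_{j\le i})$. Given the latter, $\zeta_i$ therefore has law $\mu_i$. Thus the event $\{\zeta_i\in A_t'\}$ has probability $\E_Q\mu_i(A_t')$ under the joint law of $(\zeta_i,S)$. Since $\zeta_i\sim\gamma$, it has probability $\E_Q\gamma(A_t')$ under the product of the marginals. By data processing, $I(\zeta_i;S)$ is at least the binary relative entropy between these two probabilities. Averaging over $t$ and using joint convexity and \eqref{eq:test}, we obtain
\[
\frac1m\sum_{i=1}^mI(\zeta_i;S)\ge\beta_1\ln\frac1{\beta_0}-\ln2\ge\frac34\ln K\ge\frac b8\enspace .
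\]
Lemma~\ref{lm:info}, \eqref{eq:hilbert} and \eqref{eq:budget} now give $mb/8\le4\pi^2b(B+1)/\ln^2m$, so that
\[
\frac{60C}{kJ}+1\ge B+1\ge\frac{m\ln^2m}{32\pi^2}\enspace .
\]
The right-hand side exceeds $2$ for $m\ge100$. Since $Jm\ge L/800$, it follows that $C=\Omega(kL\ln^2m)$.
\end{proof}

Taking $\alpha$ constant and $k=L\to\infty$ shows that no consistent protocol is strictly adaptive. Allowing as many as $k^{0.99}L$ mistakes changes the bound only by a constant factor. The choice of words as the unit is not responsible either. Any non-empty bit string can be padded to at most as many words as it has bits, so the same lower bound holds for the number of bits when messages may be shorter than a word.

\section{A Consistent Protocol that Attains the Lower Bound}
The model of the perceptron is the sum of its updates. Following the binary tree mechanism of \citet{dwork10} and \citet{chan11}, we split this sum into dyadic blocks and publish a noisy sketch of each block. The price of a sketch grows with the squared norms of the block and of the learners' shares of it. The usual perceptron analysis does not control these norms, so we modify the perceptron until they are part of its potential.

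The \defemph{multi-scale protocol} works as follows. Each learner predicts with the sign of $\ip wx$ for its local model $w$. If its hinge loss $f=\max\{0,1-y\ip wx\}$ is positive, an \defemph{update} with vector $v=yx$ takes place. The learner stores $v$, and the coordinator tells all learners that an update has occurred. The protocol runs in \defemph{stages} $h=1,2,\dots$. Stage $h$ starts from zero models and ends with its $2^h$-th update.

Number the updates of the current stage as $v_1,v_2,\dots$. A \defemph{block} of level $j\in\{0,\dots,h-1\}$ is a set $I=\{(i-1)2^j+1,\dots,i2^j\}\subseteq\{1,\dots,2^h\}$. Its weight is $\lambda_I=(h-1-j)/h$. Let $s_{I,l}$ be the sum of the updates made so far by learner $l$ with index in $I$, and put
\[
s_I=\sum_{l=1}^ks_{I,l}\enspace,\qquad\mathcal E_I=\|s_I\|^2+\sum_{l=1}^k\|s_{I,l}\|^2\enspace .
\]
For $m<2^h$, the binary expansion of $m$ partitions $\{1,\dots,m\}$ into a set $\mathcal B_m$ of blocks of distinct levels. After $m$ updates, learner $l$ uses the model
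\begin{equation}\label{eq:model}
w_{m,l}=\sum_{I\in\mathcal B_m}\big((1+\lambda_I)\,\hat s_I+\lambda_I\,s_{I,l}\big)\enspace,
\end{equation}
where $\hat s_I$ is a sketch of $s_I$ known to all nodes. Exactly one block of $\mathcal B_m$ is not in $\mathcal B_{m-1}$. It is sketched after update $m$, with fresh randomness, by the procedure below. The procedure combines random projections with randomized rounding and variable-length coding, as used for distributed mean estimation by \citet{suresh17}.

\begin{lm}\label{lm:sketch}
In stage $h$, a sketch $\hat s_I$ can be computed with $\bigO(kh(\mathcal E_I+1))$ words in expectation, such that the following holds. Conditioned on an event of probability at least $1-N^{-6}$, called success, all $x$ with $\|x\|\le1$ and all $|\theta|\le12b$ satisfy
\[
\E\exp\big(\theta\ip{\hat s_I-s_I}x\big)\le e^{b/h}\enspace .
\]
\end{lm}
\begin{proof}
We drop the index $I$. The procedure has two steps and uses $\bigO(k)$ messages, so padding them to whole words costs $\bigO(k)$ words.

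\emph{Finding the scale.} For each of $15b$ shared standard Gaussian vectors $g$, learner $l$ sends $\ip g{s_l}$ rounded to the nearest multiple of $2^{-h}$. Since $\|s_l\|\le2^h$, a self-delimiting binary code uses $\bigO(h)$ expected bits per number. The learner also sends $\lceil k\|s_l\|^2\rceil\le N^3$. The coordinator adds the rounded values for each $g$ and computes the root mean square $r$ of the $15b$ sums. At most $2^h$ shares are nonzero, so $r$ is within $1$ of the root mean square of the values $\ip gs$. The coordinator announces
\[
R=\Big\lceil2r+2+\Big(\frac1k\sum_l\big\lceil k\|s_l\|^2\big\rceil\Big)^{1/2}\Big\rceil\enspace .
\]
We always have $R^2\ge\sum_l\|s_l\|^2$, and $\E R^2=\bigO(\mathcal E+1)$. Success is the event $R\ge\|s\|$. It fails only if a chi-squared variable with $15b$ degrees of freedom is below a quarter of its mean. This has probability at most $(e^{3/4}/4)^{15b/2}\le N^{-6}$.

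\emph{Measuring.} Take $q=288\kappa^2R^2hb$ new shared standard Gaussian vectors $g_i$. Learner $l$ rounds $\ip{g_i}{s_l}$ to a neighboring multiple of $R/\sqrt k$, at random and without bias, and sends the result. The coordinator adds these values, rounds the sum in the same way to a multiple $Y_i$ of $R$, and announces $Y_i$. All nodes set $\hat s=\frac1q\sum_iY_ig_i$.

An integer multiplier $a$ is sent in unary with $|a|+2$ bits. Given $R$, the expected number of bits for one index $i$ is at most
\[
\sum_l\big(2+\sqrt k\,\|s_l\|/R\big)+k\big(3+\|s\|/R\big)\le k\big(6+\|s\|/R\big)\enspace,
\]
by Cauchy--Schwarz. Multiplying by $q$ and averaging over $R$ gives $\bigO(khb(\mathcal E+1))$ bits.

Now condition on a successful value of $R$. Given $g_i$, the rounding error $Y_i-\ip{g_i}s$ is centered. By Hoeffding's lemma it is sub-Gaussian with variance proxy $k\cdot R^2/(4k)+R^2/4$. Hence $Y_i$ has variance proxy at most $2R^2$, and $\E[Y_i\ip{g_i}x]=\ip sx$. Applying \eqref{eq:subexp} with $\lambda=\theta/q$ to the $q$ independent terms gives the bound $\exp(2\kappa^2R^2\theta^2/q)\le e^{b/h}$.
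\end{proof}

\begin{thm}\label{thm:upper}
Let $L\ge2$, and fix an input sequence of hardness at most $L$, in any dimension. With probability at least $1-3N^{-5}$, the multi-scale protocol makes at most $21L$ mistakes and has cumulative hinge loss at most $74L$. In expectation it makes $\bigO(L)$ mistakes and sends $\bigO(kL\log^2L)$ words. It uses shared randomness and does not need to know $L$.
\end{thm}
\begin{proof}
\emph{Accuracy.} Let $w^*_{m,l}$ be the model \eqref{eq:model} with $s_I$ in place of $\hat s_I$. Fix an instance $x$ of the sequence and a total number of updates less than $N$. This number determines $h$ and $m$. Put
\[
Z=\sum_{I\in\mathcal B_m}(1+\lambda_I)\ip{\hat s_I-s_I}x\enspace,
\]
where a term counts as zero if its sketch is never made or does not succeed. There are at most $h$ terms, and $1+\lambda_I\le2$. The shares of a block are determined before the randomness of its sketch is drawn. Conditioning successively, Lemma~\ref{lm:sketch} gives $\E e^{\pm6bZ}\le e^b$, so $\Pr(|Z|>1)\le2e^{-5b}\le2N^{-7}$. We take a union bound over the at most $N^2$ choices and the at most $N$ sketches. With probability at least $1-3N^{-5}$, every model in use and every instance satisfy
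\begin{equation}\label{eq:accurate}
|\ip{w_{m,l}-w^*_{m,l}}x|\le1\enspace .
\end{equation}

\emph{Loss.} Assume \eqref{eq:accurate}. After $m$ updates of stage $h$, define the potential
\[
\Phi_m=\Big\|\sum_{i\le m}v_i\Big\|^2+\frac1h\sum_I\mathcal E_I\enspace,
\]
where the sum includes incomplete blocks. The index $m+1$ lies in one block of each level $j$. The part of that block filled so far is the union of the members of $\mathcal B_m$ of level below $j$. Over all $j$, a member $I$ of $\mathcal B_m$ is thus counted $h\lambda_I$ times. If learner $l$ makes update $m+1$ with vector $v$ and hinge loss $f$, expanding the squares gives
\[
\Phi_{m+1}-\Phi_m=2\ip{w^*_{m,l}}v+3\|v\|^2\le2(2-f)+3=7-2f\enspace .
\]
So a stage with $m$ updates has hinge loss at most $7m/2$, and
\begin{equation}\label{eq:energy}
\Big\|\sum_{i\le m}v_i\Big\|^2\le7m\enspace,\qquad\sum_I\mathcal E_I\le7hm\enspace .
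\end{equation}
Let $u$ attain the hardness, and let $F$ be its cumulative hinge loss. Then
\begin{equation}\label{eq:novikoff}
m-F\le\Big\langle u,\sum_{i\le m}v_i\Big\rangle\le\|u\|\sqrt{7m}\le\frac72\|u\|^2+\frac m2\enspace,
\end{equation}
so $m\le7L$. Every completed stage therefore has $2^h\le7L$. There are at most $14L+7L=21L$ updates in total, and every stage has $h\le\log_2(14L)$. Since each mistake causes an update, both loss bounds follow. The failure of \eqref{eq:accurate} adds at most $3N^{-4}$ to the expected number of mistakes.

\emph{Communication.} Announcing an update costs $\bigO(k)$ words. By Lemma~\ref{lm:sketch}, applied given the past of each sketch, all sketches together cost $\bigO(k)\cdot\E\sum h(\mathcal E_I+1)$ words in expectation, where the sum runs over the sketched blocks of all stages. Under \eqref{eq:accurate}, this sum is at most $8\cdot21L\log_2^2(14L)$ by \eqref{eq:energy}. It is always at most $3N^4$, so the failure of \eqref{eq:accurate} adds only $\bigO(1)$ to its expectation.
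\end{proof}

Fix $\varepsilon>0$, let $L$ be large and $k\ge L^\varepsilon$, and let $T$ and $n$ be as in Theorem~\ref{thm:lower}. The two theorems then show that the least communication of a consistent protocol is $\Theta(kL\log^2L)$ words.

\section{A Tight Bound for Deterministic Protocols}
Dynamic averaging with full synchronization is deterministic, and the loss bounds of \citet{kamp14} are defined over all input sequences. Against a deterministic protocol, the inputs can be aimed at the errors of a compressed model. The next theorem shows that in high dimension this rules out any saving in the order of $n$.

\begin{thm}\label{thm:det}
(a) There is an absolute constant $c$ such that the following holds for $L\ge50$, $T\ge L$ and $n\ge cL\log N$. For every deterministic protocol there is an $L$-separable sequence on which the number $M$ of mistakes and the number $C$ of words sent satisfy
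\[
M+\frac{1024\,bC}{n-1}\ \ge\ k\lfloor L/50\rfloor\enspace .
\]
In particular, a mistake bound of $kL/200$ requires $bC=\Omega(kLn)$ bits.

(b) There is a deterministic protocol that makes at most $5L$ mistakes and sends $\bigO(kL(n+b))$ bits on every sequence of hardness at most $L$.
\end{thm}
\begin{proof}
(a) Put $d=n-1$, $P=\lfloor L/50\rfloor$ and $B=\lfloor d/(1024b)\rfloor$. Instances have the form $x=(\zeta,1)/\sqrt2$, with $\zeta$ in the cube $\{\pm d^{-1/2}\}^d$. Draw $g_1,\dots,g_P$ independently and uniformly from the cube. Let $F_i$ be the set of cube points $\zeta$ with $\ip\zeta{\sum_{j<i}g_j}\le1/8$.

When learner $l$ is due in round $i\le P$, let $A$ be the set of cube points on which it would predict $+1$. If some $\zeta\in A\cap F_i$ has $\ip\zeta{g_i}\le1/8$, present the lexicographically first such point with label $-1$. This causes a mistake. Otherwise present $g_i$ with label $+1$. After round $P$, always present $g_1$ with label $+1$.

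Call $(i,l)$ \defemph{cheap} if $g_i\in F_i$, the learner predicts correctly in round $i$, and it has received at most $B$ words between the first input of that round and its own input. Condition on $g_1,\dots,g_{i-1}$. By \eqref{eq:records}, at most $e^{4bB}$ sets $A\cap F_i$ can result from at most $B$ words. If $(i,l)$ is cheap, the resulting set contains $g_i$ and is contained in $\{\zeta:\ip\zeta{g_i}>1/8\}$. By Hoeffding's inequality it then has measure at most $e^{-d/128}$. So $g_i$ lies in the union of those candidate sets that have measure at most $e^{-d/128}$, and this union does not depend on $g_i$. Hence $(i,l)$ is cheap with probability at most $e^{4bB-d/128}\le e^{-d/256}$.

A negative point $\zeta$ of round $i$ is determined by $g_1,\dots,g_i$. By Hoeffding's inequality, each of the conditions
\[
\Big\langle\zeta,\sum_{j>i}g_j\Big\rangle\le\frac18\enspace,\qquad\Big|\Big\langle g_i,\sum_{j\ne i}g_j\Big\rangle\Big|\le\frac18\enspace,\qquad g_i\in F_i
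\]
fails with probability at most $2e^{-d/(128P)}$. For large $c$, a union bound over $\bigO(N)$ events yields an outcome in which all these conditions hold and no pair is cheap.

For this outcome let $W=\sum_ig_i$. Negative points have $\ip W\zeta\le3/8$. Also $7/8\le\ip W{g_i}\le9/8$, which gives $\|W\|^2\le9P/8$. So $u=\sqrt2\,(4W,-5/2)$ satisfies $y\ip ux\ge1$ for all inputs, and $\|u\|^2\le36P+13\le L$. Each of the $kP$ pairs accounts for a mistake or for more than $d/(1024b)$ words, and no word is counted twice. This proves the inequality.

(b) All learners use a common model $w$, and an update occurs whenever the hinge loss is positive. Let $s_l$ be the sum of the update vectors of learner $l$, and let $s=\sum_ls_l$. The coordinator and learner $l$ share a vector $\tilde s_l$. We maintain
\[
\|\tilde s_l-s_l\|\le\frac1{2k}\qquad\text{and}\qquad\Big\|w-\sum_l\tilde s_l\Big\|\le\frac12\enspace .
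\]
A ball of radius $r$ in $\R^n$ has an $\epsilon$-net of size at most $(1+2r/\epsilon)^n$. After an update, the learner restores the first condition by naming a correction from a $1/(2k)$-net of the ball of radius $2$. The coordinator restores the second by announcing a correction from a $1/2$-net of the ball of radius $3$. This costs $\bigO(k(n+b))$ bits. Since $\|w-s\|\le1$, an update increases $\|s\|^2$ by at most $5$. The computation \eqref{eq:novikoff}, with $5$ in place of $7$, bounds the number of updates by $5L$.
\end{proof}

\section{Conclusion}
For high-dimensional halfspaces, communication proportional to $kL$ is compatible with consistency only if the constant may depend on the dimension. In the parameter ranges stated above, the optimal cost per learner and unit of loss is $\Theta(n)$ bits without randomness and $\Theta(\log^2L)$ words with shared randomness. We have not optimized the constants, and those of Theorem~\ref{thm:lower} are large.

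Two cases remain open. For $k=L^{o(1)}$, our bounds leave a gap between $\log^2k$ and $\log^2L$. There each learner sees many positive examples of a long epoch itself, and it is unclear whether these can replace messages. Moreover, Theorem~\ref{thm:lower} uses a distribution that changes over time, so it does not rule out strict adaptivity for a fixed distribution.

\end{document}
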